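\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Minimax rates of convergence for nonparametric regression\\ under unknown adversarial attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the set of input perturbations is known, the adversarial minimax risk in the sup-norm has the order of the standard minimax risk plus the largest deviation of the regression function under perturbation. We extend this theorem of Peng and Yang to every $L_q$-loss and to perturbation sets that the estimator does not know. For an arbitrary function class and an arbitrary countable family of attacks, a two-term formula determines, up to absolute constants, which risks one estimator can attain against all the attacks at once. For Sobolev classes we construct a one-parameter family of estimators such that any estimator is matched by one member, up to a constant, under all perturbation sets simultaneously. The rate for a known set depends only on its diameter, whereas the cost of not knowing the set is governed by its packing numbers. For balls of unknown radius, $L_2$-loss and smoothness $s$ in dimension $d$, this cost has exact order $1$, $\sqrt{\log n}$ or $n^{s(d-2s)/\{d(2s+d)\}}$, according as $s>d/2$, $s=d/2$ or $s<d/2$. If the radius is known within a factor $\kappa$, the largest cost over all function classes has exact order $\kappa^{d/(d+q)}$.
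\end{abstract}

\section{Introduction}

Learned predictors are now used in many settings where their inputs can be tampered with, and small changes of an input may cause large errors \citep{Szegedy}. The usual defenses, adversarial training among them \citep{Madry}, begin by fixing the set of perturbations to be resisted. The attacker, however, acts after training and need not use the set that the defender had in mind.

Minimax theory describes the limits of such defenses when the set is known. \citet{PY24} proved that, for every function class and every additive perturbation set, the adversarial sup-norm risk has the order of the standard minimax risk plus the largest ideal adversarial loss in the class. They left open the treatment of unknown perturbation sets and a general theory for integrated losses. For known attacks there has been progress on the second problem. \citet{PY25} found the $L_q$-rates for H\"older classes, and \citet{HPY} found the $L_2$-rate for Sobolev classes under Euclidean attacks. \citet[Proposition~4]{Peng26} obtained a two-term bound for bounded regression functions under the $L_2$-loss and $\ell_2$- or $\ell_\infty$-attacks. On the first problem, \citet[Section~3.2]{HPY} showed that no estimator attains their rate for all radii when the smoothness is at most $d/2$. Their result does not say how much must be lost, or what happens for other classes, losses and shapes of attack.

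This leads to the question studied here: for a general class of regression functions, what can a single estimator achieve against a whole family of attacks?

We show that the answer again consists of a statistical term and a deterministic term. The latter measures how far apart the regression values can be at two random inputs that two possibly different attacks send to the same point. With one attack and the sup-norm, this is the formula of \citet{PY24}. For attacks such as $\ell_p$-balls we obtain an explicit description of the trade-off between standard and adversarial risk, valid for every function class. We then treat Sobolev classes under arbitrary perturbation sets, and arbitrary classes under a roughly known radius.

\subsection{Related work}

\emph{Several or unknown attacks.} Conflicts between accuracy and robustness, and between different attacks, were exhibited in classification models by \citet{Tsipras} and \citet{TB}. \citet{MHS} studied PAC learning with oracle access to an unknown attack. For H\"older regression, \citet[Theorem~6]{Peng26} gave an upper bound for smoothing with a bandwidth different from the attack radius. The upper bound in our Example~\ref{ex:kappa} rests on the same volume factor.

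\emph{Ideal adversarial loss.} \citet{BCM} and \citet{PJ} expressed the optimal classification error under one known attack through optimal transport. Theorem~\ref{th:ideal} carries this idea to regression with many attacks, using the duality theorem of \citet{Kellerer}. The pointwise inequalities in Lemma~\ref{lem:helly} resemble those of \citet{Hajlasz}.

\emph{Other related work.} Our $N$-point modulus interpolates between the ordinary modulus of smoothness and an averaged modulus of the kind studied by \citet{SP}. Entropy bounds under $L_q$ increment conditions go back to \citet{Pisier}. We also borrow an inequality for maxima from \citet{GZ}, truncation controlled by a maximal function from \citet{AF}, and the logarithmic estimate at critical smoothness from \citet{BW}. The versions we need are proved below.

\subsection{Outline}

Section~\ref{sec:setup} defines the risks. Section~\ref{sec:main} treats general function classes, and Section~\ref{sec:app} contains the two applications. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

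\section{Problem setup}\label{sec:setup}

We observe
\[
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the inputs lie in a closed set $\X\subseteq\R^d$ and $\E(\xi_i\mid X_i)=0$. No further condition is placed on the training design or the errors. Fix $1\le q<\infty$ and a probability measure $\mu$ on $\X$, the law of a future input before it is perturbed. Write $\|\cdot\|_q$ for the norm of $L_q(\mu)$. The function $f$ belongs to a class $\F$ of real Borel functions in $L_q(\mu)$.

A \emph{perturbation set} is a closed set $\Delta\subseteq\R^d$ containing $0$. The adversarial loss of a Borel function $g:\X\to\R$ is
\begin{equation}\label{eq:loss}
L_\Delta(f,g)=\|\ell_\Delta(f,g)\|_q,\qquad
\ell_\Delta(f,g)(x)=\sup_{\delta\in\Delta,\ x+\delta\in\X}|f(x)-g(x+\delta)|.
\end{equation}
Estimators are jointly Borel in the data and the input, so these suprema are universally measurable. For a fixed $1\le\alpha<\infty$, put
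\[
R_\Delta(f,\hat f)=\{\E L_\Delta(f,\hat f)^\alpha\}^{1/\alpha},\qquad
\bar R_\Delta(\hat f)=\sup_{f\in\F}R_\Delta(f,\hat f),\qquad
V_\Delta=\inf_{\hat f}\bar R_\Delta(\hat f).
\]
The choice $\alpha=1$ is that of \citet{PY24}, and $\alpha=q$ gives the $q$th root of the risk in the later papers. The subscript $0$ stands for $\Delta=\{0\}$. Thus $V_0$ is the standard minimax risk.

Suppose that the statistician knows only that $\Delta$ belongs to a family $\D$. A \emph{target} is a function $\psi:\D\to(0,\infty)$ with $\psi_0=\inf_\D\psi>0$. It specifies the risk to be tolerated under each attack. Define
\begin{equation}\label{eq:Vpsi}
V_\psi=\inf_{\hat f}\sup_{\Delta\in\D}\frac{\bar R_\Delta(\hat f)}{\psi(\Delta)}.
\end{equation}
For the target $\psi(\Delta)=V_\Delta$ we call this quantity the \emph{cost of adaptation} and denote it by $A(\D)$; whenever it is used, we assume $\inf_\D V_\Delta>0$. We ask two questions.
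\begin{description}
\item[Q1.] Which targets can be attained, and by what procedure?
\item[Q2.] How large is $A(\D)$, and which features of the attacks determine it?
\end{description}

The objects $\F$, $\D$ and $\psi$ may depend on $n$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $n$. The symbol $|Q|$ denotes the volume of a set $Q$, and $\#S$ the cardinality of $S$. We use \eqref{eq:loss} also for finite sets not containing $0$, an empty supremum being zero.

\section{Main results}\label{sec:main}

We first solve the problem for a known regression function, and then account for estimation.

\subsection{Ideal adversarial loss}

The ideal loss relative to the target $\psi$ is
\[
L_\psi^*(f)=\inf_g L_\psi(f,g),\qquad L_\psi(f,g)=\sup_{\Delta\in\D}\frac{L_\Delta(f,g)}{\psi(\Delta)}.
\]
The same $g$ must serve all attacks, and the infimum and supremum cannot in general be exchanged. The following lemma removes $g$ from the problem.

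\begin{lemma}\label{lem:helly}
Let $(\Delta_i)$ be countably many perturbation sets. Suppose that Borel functions $\phi_i:\X\to[0,\infty]$ satisfy
\[
|f(x)-f(y)|\le\phi_i(x)+\phi_j(y)\quad\text{whenever }(x+\Delta_i)\cap(y+\Delta_j)\cap\X\ne\emptyset.
\]
Then there is a Borel function $g:\X\to\R$ with $\ell_{\Delta_i}(f,g)\le\phi_i$ for all $i$.
\end{lemma}

Call a random quadruple $(X,D,X',D')$ a \emph{confusion} if it has the following properties. The sets $D$ and $D'$ take finitely many values in $\D$. The inputs $X$ and $X'$ both have law $\mu$, with $X$ independent of $D$ and $X'$ independent of $D'$. Finally, $(X+D)\cap(X'+D')\cap\X\neq\emptyset$ almost surely. Define
\begin{equation}\label{eq:Omega}
\Omega_\psi(f)=\sup_{\text{confusions}}
\frac{\{\E|f(X)-f(X')|^q\}^{1/q}}{\{\E\psi(D)^q\}^{1/q}+\{\E\psi(D')^q\}^{1/q}}.
\end{equation}

\begin{theorem}\label{th:ideal}
For every countable family $\D$, every target $\psi$ and every $f\in L_q(\mu)$,
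\[
\Omega_\psi(f)\le L^*_\psi(f)\le2^{1-1/q}\,\Omega_\psi(f).
\]
\end{theorem}

For the usual domain and attacks, the couplings can be replaced by finitely many fixed shifts.

\begin{assumption}\label{as:cube}
The domain is $\X=[0,1]^d$, and $\mu$ is Lebesgue measure.
\end{assumption}

If the future input has an unknown density bounded above and away from zero, every loss changes by at most a constant factor. The rates obtained under Assumption~\ref{as:cube} therefore cover that case too.

For $0<c_0\le1$, call $\Delta$ \emph{$c_0$-regular} if $c_0K\subseteq\Delta\subseteq K$ for a box $K=\prod_i[-r_i,r_i]$ with $0<r_i\le1$. Every $\ell_p$-ball of radius at most one, $0<p\le\infty$, is $d^{-1/p}$-regular. Define the \emph{$N$-point modulus}
\[
\omega_N(f,\Delta)=\sup_{S\subseteq\Delta,\ \#S\le N}L_S(f,f).
\]
It is the largest deviation of $f$ caused by an adversary who selects $N$ perturbations in advance and then applies the worst of them to each input.

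\begin{theorem}\label{th:modulus}
Under Assumption~\ref{as:cube}, let $\D$ consist of $\{0\}$ and $c_0$-regular sets $\Delta_1\subseteq\dots\subseteq\Delta_m$. Put
\[
N_i=\lceil\{\psi(\Delta_i)/\psi_0\}^q\rceil,\qquad
\omega_\psi(f)=\max_{1\le i\le m}\frac{\omega_{N_i}(f,\Delta_i)}{\psi(\Delta_i)}.
\]
Then, for every $f\in L_q(\mu)$ and a constant $C$ depending only on $d$ and $c_0$,
\[
\tfrac13\,\omega_\psi(f)\le L^*_\psi(f)\le Cm^{1/q}\omega_\psi(f).
\]
\end{theorem}

\subsection{Minimax rates of convergence}

Our procedure applies a nearly ideal predictor to an estimate of $f$. To make it measurable, fix $\varepsilon>0$, a dense sequence $(f^{(i)})$ in $L_q(\mu)$, and functions $g^{(i)}$ with $L_\psi(f^{(i)},g^{(i)})\le L^*_\psi(f^{(i)})+\varepsilon$.
\begin{description}
\item[Step 1.] Compute any standard estimator $\tilde f$.
\item[Step 2.] Set $\hat f_{\rm PI}=g^{(i)}$ for the first $i$ with $\|\tilde f-f^{(i)}\|_q\le\varepsilon\psi_0$, taking $i=1$ if there is none.
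\end{description}
Step~2 uses neither $\F$ nor the identity of the attack.

\begin{theorem}[Upper bound]\label{th:upper}
For every family $\D$, target $\psi$ and $f\in L_q(\mu)$,
\[
\sup_{\Delta\in\D}\frac{R_\Delta(f,\hat f_{\rm PI})}{\psi(\Delta)}\le\frac{2R_0(f,\tilde f)}{\psi_0}+L^*_\psi(f)+3\varepsilon.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
For every family $\D$, target $\psi$, estimator $\hat f$ and $f\in L_q(\mu)$,
\[
\sup_{\Delta\in\D}\frac{R_\Delta(f,\hat f)}{\psi(\Delta)}\ge\frac{R_0(f,\hat f)}{\psi_0}\vee L^*_\psi(f).
\]
\end{theorem}

Theorems~\ref{th:ideal}, \ref{th:upper} and~\ref{th:lower} answer Q1. For every class $\F$, every countable family $\D$ and every target,
\begin{equation}\label{eq:main}
\frac12\Big\{\frac{V_0}{\psi_0}+\sup_{f\in\F}\Omega_\psi(f)\Big\}\le V_\psi\le2\Big\{\frac{V_0}{\psi_0}+\sup_{f\in\F}\Omega_\psi(f)\Big\}.
\end{equation}
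For uncountable families the same holds with $L_\psi^*$ in place of $\Omega_\psi$.

Now take $m=1$, $\psi(\Delta)=1$ and $\psi(\{0\})=N^{-1/q}$ in Theorem~\ref{th:modulus}. Under Assumption~\ref{as:cube}, for every class $\F$, every $c_0$-regular $\Delta$ and every integer $N\ge1$, we get
\begin{equation}\label{eq:trade}
\inf_{\hat f}\max\{N^{1/q}\bar R_0(\hat f),\ \bar R_\Delta(\hat f)\}\asymp N^{1/q}V_0+\sup_{f\in\F}\omega_N(f,\Delta),
\end{equation}
with constants depending only on $d$ and $c_0$. For $N=1$ the left side is $V_\Delta$, and $\omega_1$ is the ordinary $L_q$-modulus of continuity. Larger values of $N$ trace the trade-off between accuracy and robustness.

\begin{remark}
For $\D=\{\Delta\}$ and $\psi=1$, the sup-norm version of \eqref{eq:Omega} is half the largest difference $|f(x)-f(x')|$ over inputs with a common perturbed value. This is the ideal loss $L_\Delta^*(f)$ of \citet{PY24}, and \eqref{eq:main} becomes their main result. In the sup-norm, the triangle inequality gives $L_\Delta(f,\tilde f)\le\|f-\tilde f\|_\infty+2L^*_\Delta(f)$ for all $\Delta$, so different attacks conflict by at most a constant. For finite $q$ the conflict can be polynomial in $n$, as the next section shows.
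\end{remark}

\section{Applications}\label{sec:app}

Throughout this section Assumption~\ref{as:cube} holds, and all perturbation sets lie in $[-1/4,1/4]^d$.

\subsection{Sobolev classes}

Let $s>0$ and $1<p<\infty$. Let $\mathcal J^s$ be the Fourier multiplier with symbol $(1+\|\zeta\|_2^2)^{s/2}$, and let $\B=\{f:\|\mathcal J^sf\|_{L_p(\R^d)}\le1\}$ be the unit ball of the Sobolev space $H^{s,p}(\R^d)$. The class $\F$ consists of the restrictions to $\X$ of functions in $\B$. Put
\[
\bar p=p\vee q,\qquad\gamma=s-d/p+d/\bar p,
\]
and assume $\gamma>0$, which is the condition for $\F$ to be relatively compact in $L_q$.

For a perturbation set $\Delta$, let $r$ be its $\ell_\infty$-diameter. Let $M_j$ be the largest number of its points with pairwise $\ell_\infty$-distances at least $2^{-j}$. For $0<t\le1$ define
\[
b_j=2^{-j\gamma}M_j^{1/\bar p},\qquad I_t=\{j\ge0:\ M_j\ge2,\ b_j\ge tM_j^{1/q}\}.
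\]
Empty sums and maxima are zero.

\begin{theorem}\label{th:sob}
The following statements hold with constants depending only on $s,p,q,d$.
\begin{enumerate}
\item[(i)] For every $\Delta$, $\ V_\Delta\asymp V_0+r^{1\wedge\gamma}$.
\item[(ii)] Let $0<t\le1$. Every estimator with $\bar R_0(\hat f)\le t$ satisfies, for every $\Delta$,
\[
t+\bar R_\Delta(\hat f)\gtrsim r^{1\wedge\gamma}+\max_{j\in I_t}b_j.
\]
\item[(iii)] For each $0<t\le1$ with $t\ge V_0$ there is one estimator $\hat f_t$ such that, for every $\Delta$,
\begin{equation}\label{eq:entropy}
\bar R_\Delta(\hat f_t)\lesssim t+r^{1\wedge\gamma}+\sum_{j\in I_t}b_j.
\end{equation}
Moreover, for every estimator $\hat f$ with $\bar R_0(\hat f)\le t$ and every $\Delta$,
\begin{equation}\label{eq:complete}
\bar R_\Delta(\hat f_t)\lesssim t+\bar R_\Delta(\hat f).
\end{equation}
\end{enumerate}
\end{theorem}

The sum in \eqref{eq:entropy} has $O(\log(2/t))$ terms, so it matches (ii) within a logarithm, and within a constant if $b_j$ grows or decays geometrically. Inequality \eqref{eq:complete} has no such gap for any set. Given an estimator $\hat f$ with $t=\bar R_0(\hat f)\in(0,1]$, it yields
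\[
\bar R_\Delta(\hat f_t)\lesssim\bar R_\Delta(\hat f)\qquad\text{for all }\Delta.
\]
Hence, once the standard risk has been chosen, knowledge of the attack improves the maximal risk by at most a constant.

When $p\le q$, the estimator $\hat f_t$ comes from a predictor that removes high frequencies. When $p>q$, the predictor clips each frequency band at its own height. This removes tall, sparse features, which contribute little to accuracy but which an attacker can reach from many inputs.

\begin{example}\label{ex:sob}
Fix a set $\Delta$ with $M_j\asymp2^{jk}$ for some $0<k\le d$, and let $\D=\{u\Delta:0\le u\le1\}$. Suppose $0<V_0\le1/2$. Then, with constants depending also on $\Delta$,
\begin{equation}\label{eq:price}
A(\D)\asymp
\begin{cases}
1,&\gamma>k/\bar p,\\
\{\log(1/V_0)\}^{1-1/p},&\gamma=k/\bar p\text{ and }k=d,\\
V_0^{-q(1/\bar p-\gamma/k)},&\gamma<k/\bar p.
\end{cases}
\end{equation}
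In the last case put $\nu=(k/q)/(\gamma+k/q-k/\bar p)>1$. For $V_0\le t\le1$, $0\le u\le1$ and any estimator with $\bar R_0(\hat f)\le t$,
\begin{equation}\label{eq:front}
\bar R_{u\Delta}(\hat f_t)\lesssim t+u^{1\wedge\gamma}+t(u^\gamma/t)^\nu\lesssim t+\bar R_{u\Delta}(\hat f).
\end{equation}
\end{example}

Balls have $k=d$, and for them \eqref{eq:price} covers all admissible $s,p,q$. Take $p=q=\alpha=2$, an i.i.d.\ design with density bounded above and away from zero, and Gaussian errors. Then $V_0\asymp n^{-s/(2s+d)}$ \citep[see, e.g.,][Theorem~3.3 with radius zero]{HPY}, and the cost of an unknown radius is
\[
A(\D)\asymp
\begin{cases}
1,&s>d/2,\\
\sqrt{\log n},&s=d/2,\\
n^{\frac{s(d-2s)}{d(2s+d)}},&s<d/2.
\end{cases}
\]
This replaces the impossibility statement of \citet{HPY} by exact orders.

If the ball is restricted to perturbations with at most $k$ nonzero coordinates, the threshold moves from $d/2$ to $k/2$. By Theorem~\ref{th:sob}(i), the sparse and the full attack have the same minimax rate when the radius is known. They differ in how hard it is to adapt to them.

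\subsection{Arbitrary classes with a roughly known radius}

Often the radius can be bounded on both sides. The next example gives the value of this information without any smoothness assumption.

\begin{example}\label{ex:kappa}
Let $\D=\{[-u,u]^d:r\le u\le\kappa r\}$, where $r>0$, $\kappa\ge1$ and $\kappa r\le1/4$. Every class $\F$ satisfies
\[
A(\D)\le C\kappa^{d/(d+q)},
\]
and some class satisfies $A(\D)\ge c\kappa^{d/(d+q)}$. The constants $c,C>0$ depend only on $d$ and $q$. The upper bound is attained by any estimator that is minimax, within a factor two, for the radius $r\kappa^{d/(d+q)}$.
\end{example}

Thus it suffices to defend against a weighted geometric mean of the two extreme radii. The exponent tends to zero as $q\to\infty$, in agreement with the sup-norm theory.

\section{Discussion}\label{sec:disc}

The separation of the adversarial minimax risk into a statistical and a deterministic term persists for integrated losses and unknown attacks. The deterministic term, however, now couples different attacks. For Sobolev classes this coupling is controlled by one tuning parameter, the standard risk that one is willing to accept.

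Some questions remain. In Example~\ref{ex:sob} with $\gamma=k/\bar p$ and $k<d$, Theorem~\ref{th:sob} gives only $1\le A(\D)\lesssim\log(1/V_0)$. We have not determined the best dependence on $m$ in Theorem~\ref{th:modulus}. The estimators $\hat f_t$ use the parameters $s$ and $p$, and the general plug-in procedure uses $\mu$ up to constant factors. We make no claim about computational efficiency.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma~\ref{lem:helly}}

For $z\in\X$, let $g_-(z)$ be the supremum of $f(x)-\phi_i(x)$, and $g_+(z)$ the infimum of $f(x)+\phi_i(x)$, over all $i$ and all $x\in(z-\Delta_i)\cap\X$. The hypothesis gives $g_-\le g_+$.

For rational $a$, the sets $\{g_->a\}$ and $\{g_+<a\}$ are disjoint, and they are analytic as projections of Borel sets. By Lusin's separation theorem, some Borel set $B_a$ contains the first and misses the second. The Borel function $g(z)=\sup\{a\in\mathbb Q:z\in B_a\}$ satisfies $g_-\le g\le g_+$. If $g(z)$ is infinite, then all the values $\phi_i(x)$ involved at $z$ are infinite, and we reset $g(z)=0$. In all cases $|f(x)-g(z)|\le\phi_i(x)$ for $z\in(x+\Delta_i)\cap\X$. \qed

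\section{Proof of Theorem~\ref{th:ideal}}

For any $g$ and any confusion,
\[
|f(X)-f(X')|\le\ell_D(f,g)(X)+\ell_{D'}(f,g)(X').
\]
By independence, $\E\,\ell_D(f,g)(X)^q=\E L_D(f,g)^q\le L_\psi(f,g)^q\,\E\psi(D)^q$, and likewise for $(X',D')$. Minkowski's inequality gives $\Omega_\psi(f)\le L^*_\psi(f)$. Both are finite, since $L_\psi(f,0)=\|f\|_q/\psi_0$.

For the converse we use two published results. The first is due to \citet{Kellerer}. If $\lambda$ is a probability measure on a Polish space $Z$ and $c$ is a bounded Borel function on $Z^2$, then
\[
\sup_\pi\int c\,d\pi=\inf\Big\{\int(a+b)\,d\lambda:\ c(z,z')\le a(z)+b(z')\text{ for all }z,z'\Big\}.
\]
Here $\pi$ has both marginals equal to $\lambda$, and $a,b$ are integrable Borel functions with values in $(-\infty,\infty]$. The second is due to \citet{Komlos}: a sequence bounded in $L_1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere.

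Enumerate $\D$ as $\Delta_1,\Delta_2,\dots$, with repetitions if it is finite. Write $\psi_i=\psi(\Delta_i)$ and $B=2^{q-1}\Omega_\psi(f)^q$. Fix $m$ and let $Z=\X\times\{1,\dots,m\}$. Let $\Gamma\subseteq Z^2$ consist of the pairs $((x,i),(y,j))$ with $(x+\Delta_i)\cap(y+\Delta_j)\cap\X\neq\emptyset$. This set is symmetric and $\sigma$-compact, and it contains the diagonal. Put $c=(m\wedge|f(x)-f(y)|^q)1_\Gamma$.

Let $w$ be a strictly positive probability vector and $\lambda=\mu\otimes w$. Given a coupling $\pi$, symmetrize it, restrict it to $\Gamma$, and place the missing marginal mass on the diagonal. This preserves $\int c\,d\pi$ and produces the law of a confusion. Hence $\int c\,d\pi\le2B\sum_iw_i\psi_i^q$.

Let $\mathcal U$ be the convex set of Borel functions $u:Z\to[0,\infty]$ with integrable sections and with $c(z,z')\le u(z)+u(z')$ everywhere. If $(a,b)$ is admissible in Kellerer's theorem, then $(a+b)/2\in\mathcal U$, because $c$ is symmetric and vanishes on the diagonal. Writing $v_i(u)=\int u(x,i)\,d\mu(x)$, we obtain
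\begin{equation}\label{eq:weights}
\inf_{u\in\mathcal U}\sum_iw_iv_i(u)\le B\sum_iw_i\psi_i^q.
\end{equation}
Consequently some $u_m\in\mathcal U$ has $v_i(u_m)<(B+1/m)\psi_i^q$ for all $i\le m$. Otherwise, separation of convex sets in $\R^m$ would give a probability vector $w$ with $\sum_iw_iv_i(u)\ge(B+1/m)\sum_iw_i\psi_i^q$ on $\mathcal U$. As $v_i(u)\ge0$, increasing all $w_i$ slightly and renormalizing would contradict \eqref{eq:weights}.

Extend $u_m$ by zero to $\X\times\mathbb N$, and apply Koml\'os's theorem with the measure $\mu\otimes(2^{-i}\psi_i^{-q})_{i\ge1}$. Let $u$ be the pointwise upper limit of the resulting Ces\`aro means. Then $|f(x)-f(y)|^q\le u(x,i)+u(y,j)$ whenever $(x+\Delta_i)\cap(y+\Delta_j)\cap\X\ne\emptyset$. Fatou's lemma gives $v_i(u)\le B\psi_i^q$ for all $i$. Lemma~\ref{lem:helly} with $\phi_i=u(\cdot,i)^{1/q}$ now yields $L^*_\psi(f)\le B^{1/q}$. \qed

\section{Proof of Theorem~\ref{th:modulus}}

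Let $S\subseteq\Delta$ be finite. Insert $g(x+\delta)$ between $f(x)$ and $f(x+\delta)$, and bound the maximum over $S$ of $|f-g|^q(x+\delta)$ by the sum. This gives
\begin{equation}\label{eq:union}
L_S(f,f)\le L_\Delta(f,g)+(\#S)^{1/q}\|f-g\|_q.
\end{equation}
Since $\|f-g\|_q\le\psi_0L_\psi(f,g)$ and $N_i^{1/q}\psi_0\le2\psi(\Delta_i)$, the lower bound follows. The upper bound uses the following decomposition.

\begin{lemma}\label{lem:split}
Let $c_0K\subseteq\Delta\subseteq K$ as in the definition of regularity, and let $N\ge1$. There are Borel functions $e,\phi\ge0$ such that
\[
|f(x)-f(y)|\le e(x)+\phi(y)\quad\text{for all }x,y\in\X\text{ with }x-y\in2K,
\]
and $N^{1/q}\|e\|_q+\|\phi\|_q\le C\omega_N(f,\Delta)$, where $C=C(d,c_0)$.
\end{lemma}

\begin{proof}
Partition $\X$ into a grid of congruent boxes $Q$ whose $i$th side lies in $[c_0r_i/4,c_0r_i/2]$. Then $|c_0K|\le8^d|Q|$, and $Q-Q'\subseteq c_0K$ whenever $Q$ and $Q'$ coincide or touch. Let $U_1,\dots,U_N$ be independent and uniform on $c_0K$, and put
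\[
Z_l(x)=|f(x+U_l)-f(x)|\,1\{x+U_l\in\X\},\qquad W(x)=\E\max_lZ_l(x)^q.
\]
By Fubini's theorem, $\int W\le\omega_N(f,\Delta)^q$. Choose $x_Q\in Q$ at which $W$ is at most its average over $Q$. Set $m_Q=f(x_Q)$ and $a_Q=\{2W(x_Q)\}^{1/q}$, so that
\begin{equation}\label{eq:aQ}
\sum_Q|Q|a_Q^q\le2\omega_N(f,\Delta)^q.
\end{equation}

Write $Z_l=Z_l(x_Q)$. Markov's inequality gives $\mathbb P(\max_lZ_l\le a_Q)\ge1/2$. Considering the disjoint events on which exactly one $Z_l$ exceeds $a_Q$, we get
\[
W(x_Q)\ge\tfrac N2\,\E\big[Z_1^q1\{Z_1>a_Q\}\big].
\]
Define $e=|f-m_Q|\,1\{|f-m_Q|>a_Q\}$ on $Q$. Since $Q\subseteq x_Q+c_0K$, we have $\int_Qe^q\le8^d|Q|a_Q^q/N$. By \eqref{eq:aQ}, $e$ has the required norm.

If $Q'$ equals or touches $Q$, the average of $|f-m_{Q'}|^q$ over $Q$ is at most $8^da_{Q'}^q$. Hence $|m_Q-m_{Q'}|\le8^{d/q}(a_Q+a_{Q'})$. Also $|f-m_Q|\le e+a_Q$ everywhere on $Q$. If $x-y\in2K$, their boxes are joined by at most $8/c_0+1$ steps between touching boxes. The pointwise inequality therefore holds with $\phi(y)=e(y)+C\sum_Qa_Q$, where the sum runs over the boxes within that many steps of the box of $y$. These neighborhoods have bounded size and overlap, so \eqref{eq:aQ} bounds $\|\phi\|_q$.
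\end{proof}

Apply the lemma to each $(\Delta_i,N_i)$. We obtain $e_i,\phi_i$ with $\|e_i\|_q\le C\omega_\psi(f)\psi_0$ and $\|\phi_i\|_q\le C\omega_\psi(f)\psi(\Delta_i)$. For $\Delta_0=\{0\}$ take $e_0=\phi_0=0$.

If $i\le j$ and $x+\Delta_i$ meets $y+\Delta_j$, then $x-y\in\Delta_j-\Delta_j$, and so $|f(x)-f(y)|\le e_j(x)+\phi_j(y)$. Thus the functions $\phi_i+\max_je_j$ satisfy the hypothesis of Lemma~\ref{lem:helly}. The resulting $g$ has
\[
L_{\Delta_i}(f,g)\le C\omega_\psi(f)\{\psi(\Delta_i)+m^{1/q}\psi_0\},\qquad0\le i\le m,
\]
which proves the upper bound. \qed

\section{Proof of Theorem~\ref{th:upper}}

The loss evaluates its first argument only at the unperturbed input. Hence $L_\Delta(f,g)\le L_\Delta(f',g)+\|f-f'\|_q$ for all $\Delta$ and $g$. It follows that $L_\psi(\cdot,g)$ and $L^*_\psi$ increase by at most $\|f-f'\|_q/\psi_0$ when $f'$ is replaced by $f$. For the selected index $i$,
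\[
L_\psi(f,g^{(i)})\le L_\psi^*(f)+\frac{2\|f-f^{(i)}\|_q}{\psi_0}+\varepsilon
\le L_\psi^*(f)+\frac{2\|f-\tilde f\|_q}{\psi_0}+3\varepsilon.
\]
If no index qualifies, the right side is infinite. Taking $\alpha$th moments finishes the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}

Since $0\in\Delta$, we have $R_\Delta\ge R_0$, which gives the first bound. For the second, let $g(z)=\E\hat f(z)$ where $\E|\hat f(z)|<\infty$, and $g(z)=0$ elsewhere, with expectations taken under $f$. In both cases $|f(x)-g(z)|\le\E|f(x)-\hat f(z)|$. Thus $\ell_\Delta(f,g)\le\E\,\ell_\Delta(f,\hat f)$ pointwise, and Minkowski's inequality gives
\begin{equation}\label{eq:mean}
L_\Delta(f,g)\le R_\Delta(f,\hat f)\qquad\text{for every }\Delta.
\end{equation}
As $g$ does not depend on $\Delta$, the second bound follows. \qed

\section{Proof of Theorem~\ref{th:sob}}

We use standard facts on Sobolev spaces \citep{Stein,BL}. They are the embedding $H^{s,p}\subseteq H^{\gamma,\bar p}$, the identity $H^{m,p}=W^{m,p}$ for integers $m$, the inequality $\|f\|_{H^{s,p}}\lesssim\|f\|_{L_p}^{1-s/m}\|f\|_{W^{m,p}}^{s/m}$ for $m>s$, and the boundedness of the Hardy--Littlewood maximal operator $\mathcal M$ on $L_{\bar p}(\R^d)$.

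Fix $\Delta$. Let $S_j\subseteq\Delta$ be a $2^{-j}$-separated set of size $M_j$. Every point of $\Delta$ lies within $\ell_\infty$-distance less than $2^{-j}$ of $S_j$. We have $M_0=1$ and $M_j\le M_{j+1}\le4^dM_j$. Let $j_0$ be the last index with $M_j=1$, so that $2^{-j_0-1}\le r<2^{-j_0}$. For $\Delta=\{0\}$ put $j_0=\infty$.

The numbers $a_j=b_jM_j^{-1/q}$ satisfy $a_0=1$ and $c\le a_{j+1}/a_j\le2^{-\gamma}$. Let $J$ be the last index with $a_J\ge t$. Then
\begin{equation}\label{eq:J}
I_t=\{j:j_0<j\le J\},\qquad b_J\asymp tM_J^{1/q}.
\end{equation}
For a function $v$ on $\R^d$, write $\tau_S(v)=\|\sup_{\delta\in S}|v(\cdot+\delta)-v|\|_q$. The norm is over $\X$, but $x+\delta$ is now allowed to leave $\X$.

\medskip\noindent\emph{Step 1: a constraint on all estimators.}
Split $\X$ into $2^d$ cubes of side $1/2$ and translate each to $[1/4,3/4]^d$, from which no perturbation leaves $\X$. The ball $\B$ is translation invariant. Applying \eqref{eq:union} to the corresponding translates of $f$ gives, for every estimator,
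\begin{equation}\label{eq:constraint}
\tau_S(f)\le2^{d/q}\{\bar R_\Delta(\hat f)+(\#S)^{1/q}\bar R_0(\hat f)\},\qquad f\in\B,\quad S\subseteq\Delta\text{ finite}.
\end{equation}

\noindent\emph{Step 2: for each $j>j_0$, some $f\in\B$ has $\tau_{S_j}(f)\gtrsim b_j$.}
Put $h=2^{-j}\le1/2$ and $M=M_j\ge2$. Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$. Let $O_f(x)$ be the maximum minus the minimum of $f(x+\delta)$ over $\delta\in S_j$. Then $\|O_f\|_q\le2\tau_{S_j}(f)$.

If $p\le q$, take $f(x)=ch^{s-d/p}\varphi((x-z_0)/h)$ with $z_0=(1/4,\dots,1/4)$. The interpolation inequality shows that $f\in\B$ for small $c$. The $M$ functions $f(\cdot+\delta)$ have disjoint supports inside $\X$. Hence $\|O_f\|_q=M^{1/q}\|f\|_q\asymp b_j$.

If $p>q$, partition $[-1,2)^d$ into cells $z+[0,h)^d$. Let
\[
v(x)=\sum_z\eta_z\varphi((x-z)/h),
\]
where the $\eta_z$ are independent Bernoulli variables with mean $1/M$. For $x\in\X$, the points $x+\delta$, $\delta\in S_j$, lie in distinct cells. Each of these cells is the only active one among them with probability $M^{-1}(1-1/M)^{M-1}\ge1/(3M)$. Summing over these disjoint events and integrating in $x$ gives $\E\|O_v\|_q^q\ge\frac13\int\varphi^q$.

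Also $\|O_v\|_q\le1$ and $\E\,h^d\sum_z\eta_z=3^d/M$. By Markov's inequality, some realization has both $\|O_v\|_q\ge c$ and $h^d\sum_z\eta_z\le C/M$. For it, interpolation gives $\|v\|_{H^{s,p}}\lesssim h^{-s}M^{-1/p}=1/b_j$. Take $f=cb_jv$.

\medskip\noindent\emph{Step 3: lower bounds.}
We may assume $r>0$. Choose $\delta\in\Delta$ with $\|\delta\|_\infty\ge r/2$. A function in $\B$ that equals a small multiple of a suitable coordinate on $[-1,2]^d$ has $\tau_{\{\delta\}}(f)\gtrsim r$. Step~2 with $j=j_0+1$ gives a set $S$ of at most $4^d$ points and a function with $\tau_S(f)\gtrsim r^\gamma$. Since $\bar R_0\le\bar R_\Delta$, inequality \eqref{eq:constraint} shows that every estimator has $\bar R_\Delta(\hat f)\gtrsim r^{1\wedge\gamma}$. Together with $V_\Delta\ge V_0$, this is the lower bound in (i).

Now suppose $\bar R_0(\hat f)\le t$, and let $j\in I_t$. Steps~1 and~2 give $\bar R_\Delta(\hat f)\ge b_j(c-t/a_j)$. Thus $\bar R_\Delta(\hat f)\gtrsim b_j$ if $a_j\ge C_1t$, for a large constant $C_1$.

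If $a_j<C_1t$, fix the least integer $l$ with $2^{l\gamma}\ge C_1$. When $j-l>j_0$, we have $a_{j-l}\ge C_1t$, and so $b_j\lesssim b_{j-l}\lesssim\bar R_\Delta(\hat f)$. When $j-l\le j_0$, we have $M_j\le4^{dl}$, and so $b_j\lesssim t$. This proves (ii).

\medskip\noindent\emph{Step 4: frequency decomposition.}
Fix $f\in\B$. Let $\chi$ be a smooth, even, compactly supported real function equal to one near the origin, and let $P_j$ be the Fourier multiplier with symbol $\chi(2^{-j}\zeta)$. Put $f_0=P_0f$ and $f_j=P_jf-P_{j-1}f$. Then $f_j=2^{-j\gamma}k_j*\mathcal J^\gamma f$, where, for each $m$,
\begin{equation}\label{eq:kernel}
|k_j(x)|+2^{-j}\|\nabla k_j(x)\|_1\le C_m2^{jd}(1+2^j\|x\|_2)^{-m}.
\end{equation}
Indeed, after rescaling by $2^j$, the symbols of the $k_j$ have a common compact support and uniformly bounded derivatives.

Let $G=C\mathcal M(\mathcal J^\gamma f)$, and add $C\mathcal M(\|\nabla f\|_1)$ to it if $\gamma\ge1$. Then $\|G\|_{L_{\bar p}(\R^d)}\lesssim1$. For $C$ large and $\|y-x\|_\infty\le2^{1-j}$,
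\begin{equation}\label{eq:G}
|f_j(y)|+2^{-j}\|\nabla f_j(y)\|_1\le2^{-j\gamma}G(x),\qquad
\|\nabla P_jf(y)\|_1\le2^{j(1-\gamma)_+}G(x).
\end{equation}
The first bound follows from \eqref{eq:kernel}. The second follows by summation over levels if $\gamma<1$, and from $\nabla P_jf=P_j\nabla f$ if $\gamma\ge1$.

Put $G_j(x)=2^{-j\gamma}\max_{\delta\in S_j}G(x+\delta)$. Since $q\le\bar p$ and $|\X|=1$, we have $\|G_j\|_q\le\|G_j\|_{\bar p}\lesssim b_j$. From \eqref{eq:G} we obtain
\begin{equation}\label{eq:three}
|f-P_jf|\lesssim2^{-j\gamma}G\ \text{ a.e.},\qquad
\tau_\Delta(f_j)\lesssim b_j,\qquad
\tau_\Delta(P_jf)\lesssim r^{1\wedge\gamma}\ \text{ if }j\le j_0.
\end{equation}
In particular $L_\Delta(f,P_{j_0}f)\lesssim r^{1\wedge\gamma}$ when $r>0$. Theorem~\ref{th:upper} with $\D=\{\Delta\}$ completes the proof of (i).

\medskip\noindent\emph{Step 5: one predictor for all attacks.}
If $p>q$, put $\lambda_j=t(2^{-j\gamma}/t)^{p/(p-q)}$. If $p\le q$, put $\lambda_j=\infty$ when $2^{-j\gamma}\ge t$, and $\lambda_j=0$ otherwise. Let $[y]_\lambda$ be the point of $[-\lambda,\lambda]$ nearest to $y$, and define
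\[
g_f=\sum_{j\ge0}[f_j]_{\lambda_j}.
\]
The series converges uniformly, and $g_f$ does not depend on $\Delta$. The part removed by clipping is controlled by
\[
E(x)=\sum_{j\ge0}2^{-j\gamma}G(x)\,1\{2^{-j\gamma}G(x)>\lambda_j\}\lesssim t\,G(x)^{\bar p/q}.
\]
To verify the inequality, note that the indicator forces $2^{-j\gamma}<tG(x)^{\bar p/q-1}$ in both cases, and sum the geometric series. Hence $\|E\|_{L_q(\R^d)}\lesssim t$.

Next, $\sum_{j>J}\lambda_j\lesssim b_J$. For $p\le q$ the sum is zero. For $p>q$ it is $O(\lambda_{J+1})$, and $a_{J+1}<t$ is equivalent to $\lambda_{J+1}<tM_{J+1}^{1/q}$, so \eqref{eq:J} applies.

Given $\delta\in\Delta$, let $\delta'$ be a nearest point of $S_J$. Apply \eqref{eq:G} to the points $x+\delta$ and $x+\delta'$ at each level $j\le J$. This gives
\[
|g_f(x+\delta)-P_Jf(x+\delta)|\le E(x+\delta')+\sum_{j>J}\lambda_j.
\]
The maximum of $E(\cdot+\delta')$ over $S_J$ has $L_q$-norm $O(tM_J^{1/q})=O(b_J)$. Also $\|f-P_Jf\|_q\lesssim b_J$. Therefore
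\begin{equation}\label{eq:reduce}
L_\Delta(f,g_f)\le\tau_\Delta(P_Jf)+Cb_J.
\end{equation}

Apply Theorem~\ref{th:upper} to the family of all perturbation sets in $[-1/4,1/4]^d$, with target $\psi(\Delta)=t+\sup_{f\in\B}L_\Delta(f,g_f)$. Here $L^*_\psi\le1$ on $\F$ and $\psi_0\ge t\ge V_0$. We obtain one estimator $\hat f_t$ with $\bar R_\Delta(\hat f_t)\le4\psi(\Delta)$ for all $\Delta$. By \eqref{eq:reduce},
\begin{equation}\label{eq:est}
\bar R_\Delta(\hat f_t)\lesssim b_J+\sup_{f\in\B}\tau_\Delta(P_Jf).
\end{equation}

\noindent\emph{Step 6: proof of (iii).}
If $J\le j_0$, then $b_J\asymp t$, and \eqref{eq:three} bounds \eqref{eq:est} by $C(t+r^{1\wedge\gamma})$. In view of (ii), both claims follow.

Let $J>j_0$, and write $P_Jf=P_{j_0}f+\sum_{j\in I_t}f_j$. Then \eqref{eq:three} and \eqref{eq:est} give \eqref{eq:entropy}. To prove \eqref{eq:complete}, put $b^*=\max_{j\in I_t}b_j$ and take $\delta,\delta'$ as in Step~5. For $j\le J$, the segment from $\delta$ to $\delta'$ lies within distance $2^{1-j}$ of a single point of $S_j$. Hence \eqref{eq:G} gives
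\[
|f_j(x+\delta)-f_j(x+\delta')|\le2^{j-J}G_j(x).
\]
The factors $2^{j-J}$ sum to at most two. Using \eqref{eq:three} for $P_{j_0}f$, we find
\[
\tau_\Delta(P_Jf)\le\tau_{S_J}(P_Jf)+C(r^{1\wedge\gamma}+b^*).
\]
The first bound in \eqref{eq:three} gives $\tau_{S_J}(f-P_Jf)\lesssim b_J$. By \eqref{eq:constraint}, $\tau_{S_J}(f)\lesssim\bar R_\Delta(\hat f)+b_J$ whenever $\bar R_0(\hat f)\le t$. Altogether,
\[
\bar R_\Delta(\hat f_t)\lesssim\bar R_\Delta(\hat f)+r^{1\wedge\gamma}+b^*.
\]
Part (ii) bounds the last two terms by $C\{t+\bar R_\Delta(\hat f)\}$. \qed

\section{Proof of Example~\ref{ex:sob}}

We use the notation of the preceding proof for the set $u\Delta$. Its diameter has order $u$. For $j>j_0$,
\[
M_j\asymp(u2^j)^k,\qquad b_j\asymp u^\gamma(u2^j)^{k/\bar p-\gamma}.
\]
By Theorem~\ref{th:sob}(i), $V_{u\Delta}\asymp V_0+u^{1\wedge\gamma}$. For the lower bounds on $A(\D)$, consider any estimator with $\bar R_{u\Delta}(\hat f)\le AV_{u\Delta}$ for all $u$. It satisfies
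\begin{equation}\label{eq:A}
A\ge1,\qquad\bar R_0(\hat f)\le AV_0,\qquad\bar R_\Delta(\hat f)\lesssim A.
\end{equation}

\noindent\emph{The case $\gamma>k/\bar p$.}
Here $\sum_{j>j_0}b_j\lesssim u^\gamma$. Take $t=V_0$ in \eqref{eq:entropy}.

\medskip\noindent\emph{The case $\gamma<k/\bar p$.}
If $I_t$ is nonempty, both the sum and the maximum of the $b_j$ over $I_t$ have order $b_J$. The relation $a_J\asymp t$ gives $M_J^{1/q}\asymp(u^\gamma/t)^\nu$, so $b_J\asymp t(u^\gamma/t)^\nu$. If $I_t$ is empty, then $u^\gamma\lesssim t$ and $t(u^\gamma/t)^\nu\lesssim t$. This proves \eqref{eq:front}.

With $t=V_0^{1/\nu}$, the middle term of \eqref{eq:front} is at most $2V_0^{1/\nu-1}(V_0+u^{1\wedge\gamma})$. Thus $A(\D)\lesssim V_0^{1/\nu-1}$.

Conversely, assume \eqref{eq:A}. If $AV_0>1$, then $A>V_0^{1/\nu-1}$. Otherwise \eqref{eq:front} with $u=1$ and $t=AV_0$ gives $A\gtrsim(AV_0)^{1-\nu}$, that is, $A\gtrsim V_0^{1/\nu-1}$. Finally, $1-1/\nu=q(1/\bar p-\gamma/k)$.

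\medskip\noindent\emph{The case $k=d$ and $\gamma=d/\bar p$.}
Now $s=d/p$. Put $p'=p/(p-1)$ and $t=V_0$, so that $J\lesssim\log(1/V_0)$. If $J\le j_0$, then \eqref{eq:entropy} already gives the rate $V_{u\Delta}$.

Otherwise $b_J\asymp u^\gamma$. Write $\sum_{j\in I_t}f_j=T*v$, where $v=\mathcal J^sf$, and put $w(x)=(1+2^{j_0}\|x\|_2)^{-d-1}$. The estimate \eqref{eq:kernel} holds equally for the kernels defined with $s$ in place of $\gamma$. Hence
\[
|T(x)|\lesssim\sum_{j\in I_t}2^{jd/p'}(1+2^j\|x\|_2)^{-2d-2}\lesssim(\|x\|_2+2^{-J})^{-d/p'}w(x).
\]
Since $\int(\|x\|_2+2^{-J})^{-d}w(x)\,dx\lesssim J$, H\"older's inequality gives $|T*v|\lesssim J^{1/p'}(w*|v|^p)^{1/p}$. Shifts in $u\Delta$ change $w$ by at most a constant factor. By Young's inequality,
\[
\tau_{u\Delta}(T*v)\lesssim J^{1/p'}\|w\|_{L_{\bar p/p}(\R^d)}^{1/p}\lesssim J^{1/p'}u^\gamma.
\]
With \eqref{eq:three} and \eqref{eq:est}, this proves the upper bound.

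For the lower bound, note that $M_j(\Delta)\gtrsim2^{jd}$ bounds the volume of every neighborhood of $\Delta$ from below. As $\Delta$ is compact, $|\Delta|>0$. Let $z$ be the center of $\X$. For $m\ge2$ let $f=\mathcal J^{-s}v$, where
\[
v(x)=cm^{-1/p}\|x-z\|_2^{-d/p}\,1\{2^{-m}\le\|x-z\|_2\le1\}.
\]
Then $f\in\B$ for small $c$. The kernel of $\mathcal J^{-s}$ is positive, and it is at least $c\|x\|_2^{s-d}$ for $\|x\|_2\le2$ \citep[Chapter~V]{Stein}. Therefore $f\ge H:=c'm^{1/p'}$ on the ball of radius $2^{-m}$ about $z$.

Assume \eqref{eq:A}. We may suppose that $V_0$ is small and $A\le V_0^{-1/2}$, since otherwise the bound is immediate. The function $g$ in \eqref{eq:mean} then has $\|f-g\|_q\le V_0^{1/2}$. Choose $m=\lfloor(q/4d)\log_2(1/V_0)\rfloor$, so that $2^{-md/q}\ge V_0^{1/4}$. For small $V_0$, some point $y$ of the ball must have $g(y)\ge H/2$. Every input in $y-\Delta\subseteq\X$ can be moved to $y$. Hence
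\[
A\gtrsim L_\Delta(f,g)\ge\tfrac12H|\Delta|^{1/q}-\|f\|_q.
\]
As $\|f\|_q\lesssim1\le A$, we conclude that $A\gtrsim\{\log(1/V_0)\}^{1/p'}$. \qed

\section{Proof of Example~\ref{ex:kappa}}

Write $\Delta_u=[-u,u]^d$, $a=\kappa^{d/(d+q)}$ and $h=ar$. Then $r\le h\le\kappa r$ and $(\kappa r/h)^{d/q}=a$. Let $\hat f$ satisfy $\bar R_{\Delta_h}(\hat f)\le2V_{\Delta_h}$.

For $r\le u\le h$, dividing a shift into equal steps gives $\omega_1(f,\Delta_h)\le\lceil a\rceil\omega_1(f,\Delta_u)$. By \eqref{eq:trade} with $N=1$,
\[
\bar R_{\Delta_u}(\hat f)\le2V_{\Delta_h}\lesssim aV_{\Delta_u}.
\]

For $h<u\le\kappa r$, round each coordinate of $\delta\in\Delta_u$ toward zero to obtain $\delta'\in h\mathbb Z^d$. There are at most $(3u/h)^d$ possible values of $\delta'$. If $x$ and $x+\delta$ lie in $\X$, so does $x+\delta'$, and
\[
|f(x)-\hat f(x+\delta)|\le|f(x)-f(x+\delta')|+\ell_{\Delta_h}(f,\hat f)(x+\delta').
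\]
Bounding the maximum of the $q$th powers over $\delta'$ by their sum gives
\[
\bar R_{\Delta_u}(\hat f)\le(3u/h)^{d/q}\Big\{\sup_{f\in\F}\omega_1(f,\Delta_u)+2V_{\Delta_h}\Big\}\lesssim aV_{\Delta_u}.
\]

For the lower bound, let $\F=\{f\}$ with $f(x)=\varphi((x-z_0)/h)$, where $\varphi$ and $z_0$ are as in Step~2 of the proof of Theorem~\ref{th:sob}. The predictors $f$ and $0$ show that $V_{\Delta_r}\lesssim h^{d/q}/a$ and $V_{\Delta_{\kappa r}}\le h^{d/q}$. Both risks are positive by \eqref{eq:trade}.

The set $S=h\mathbb Z^d\cap\Delta_{\kappa r}$ has $\#S\ge3$ and $(\#S)^{1/q}\asymp a$. The corresponding translates of $f$ have disjoint supports in $\X$, so $L_S(f,f)\ge(\#S-1)^{1/q}\|f\|_q\gtrsim ah^{d/q}$. If an estimator has $\bar R_{\Delta_u}(\hat f)\le AV_{\Delta_u}$ for all $u\in[r,\kappa r]$, then \eqref{eq:union} yields
\[
ah^{d/q}\lesssim AV_{\Delta_{\kappa r}}+aAV_{\Delta_r}\lesssim Ah^{d/q}.
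\]
Hence $A\gtrsim a$. \qed

\end{document}
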